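# The closedness set in Bertsekas' constraint qualification for generalized monotropic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a generalized monotropic program with finitely many blocks, Bertsekas' constraint qualification requires a sum $A_\epsilon(x)$ of $\epsilon$-subdifferentials to be weak\* closed for every feasible $x$ and every $\epsilon>0$. We ask which sets can occur as the set of pairs $(x,\epsilon)$ at which $A_\epsilon(x)$ is closed. For scalar blocks, closedness is independent of $\epsilon$ and is equivalent to a condition on the constraint cone and the domains alone. For separable Banach blocks, the set of such pairs is coanalytic. Conversely, for $n\ge2$, every coanalytic subset of $\mathbb R^n\times(0,\infty)$ occurs for a program with two finite dimensional blocks whose feasible set is a copy of $\mathbb R^n$ and which satisfies the closed epigraph condition. In particular, that condition can hold while $A_\epsilon(x)$ is closed for no pair. We also show that the right-hand sides of one linear constraint for which Bertsekas' qualification holds can form a non-Borel set, even in finite dimensions.

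*Keywords:* Monotropic programming; Constraint qualification; $\epsilon$-subdifferential; Closed epigraph condition; Coanalytic set

## 1. Introduction

Monotropic programming, in the sense of Rockafellar [1], is the minimization of a sum of convex functions of one variable each over a subspace of $\mathbb R^m$. Bertsekas [2] allowed vector variables, Boţ and Csetnek [3] took these variables in locally convex spaces, and Burachik and Majeed [4] replaced the subspace by a cone. We consider the generalized monotropic programming (GMP) problem of [4] with finitely many summands:

$$
\min\ \sum_{i=1}^m f_i(x_i)\qquad\text{subject to } x\in K. \tag{P}
$$

The *blocks* $X_1,\dots,X_m$ are real separated locally convex spaces. Each $f_i:X_i\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and convex, and $K$ is a closed convex cone in $X=\prod_iX_i$. We write $\bar f_i(x)=f_i(x_i)$, and assume throughout that the feasible set $D=K\cap\prod_i\operatorname{dom}f_i$ is nonempty.

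Two constraint qualifications for (P) are studied in [4]. The first is the closed epigraph condition, which goes back to [5,6] and yields strong duality:

$$
\operatorname{epi}\delta_K^*+\operatorname{epi}\bar f_1^*+\dots+\operatorname{epi}\bar f_m^*\quad\text{is weak* closed.} \tag{CE}
$$

The second concerns the sets

$$
A_\epsilon(x)=\partial_\epsilon\delta_K(x)+\partial_\epsilon\bar f_1(x)+\dots+\partial_\epsilon\bar f_m(x).
$$

It is the conic form of Bertsekas' qualification, and it yields zero duality gap:

$$
A_\epsilon(x)\ \text{ is weak* closed for all }x\in D\text{ and all }\epsilon>0. \tag{BQ}
$$

By [4, Example 3.1], (BQ) does not imply (CE). The reverse implication is left open in [4, Section 4], where conditions equivalent to (BQ) are also requested. Borwein, Burachik and Yao [7] showed that an interiority assumption implies (BQ). They also proved that the gap vanishes for all linear perturbations of the objective if and only if there is a constant $M$ such that the weak\* closure of $A_\epsilon(x)$ is always contained in $A_{M\epsilon}(x)$. They record the precise relation between (CE) and (BQ) as open. Luc and Volle [8] later characterized strong duality for problems with possibly infinitely many blocks.

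Although (BQ) is an assumption on all pairs $(x,\epsilon)$, the proof of zero duality gap uses one pair at a time. The sets $A_\epsilon(x)$ increase with $\epsilon$, so one might expect their closedness to pass from one value of $\epsilon$ to another. This leads to a question which, to our knowledge, has not been considered:

*Which sets can occur as the set of pairs $(x,\epsilon)$ for which $A_\epsilon(x)$ is weak\* closed?*

For scalar blocks the expectation is correct. Theorem 3.1 shows that closedness does not depend on $\epsilon$, and gives a condition equivalent to (BQ) that involves only $K$ and the domains. The same holds for finite dimensional blocks carrying real-valued convex functions restricted to polyhedra.

For separable Banach blocks, Theorem 3.2 shows that the set in question is coanalytic. Our main result, Theorem 3.3, shows that this bound is exact, even under (CE). For $n\ge2$, every coanalytic subset of $\mathbb R^n\times(0,\infty)$ is realized by two blocks of dimension $2n+3$, a subspace $K$, and a feasible set isomorphic to $\mathbb R^n$. Thus (CE) is compatible with failure of closedness at every pair, and also with failure at exactly one prescribed pair.

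The construction exploits one difference between the two qualifications. In our examples, (CE) compares the subdifferentials of $f_1$ and $f_2$ at a common point. In contrast, a boundary point of $A_\epsilon(x)$ involves their subdifferentials at two *different* points on a ray issuing from $x$.

The same construction gives two further results. Theorem 3.4 characterizes the sets of $\epsilon$ that can be admissible at all feasible points simultaneously. They are the coanalytic sets for separable Banach blocks, and arbitrary sets if nonseparable Hilbert blocks are allowed. Theorem 3.5 shows that (BQ) itself is not a Borel condition on the right-hand side of a linear constraint.

Section 2 fixes the notation. Section 3 treats scalar blocks, then separable blocks, and then the realization theorems. Section 4 concludes, and three auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries

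Let $g$ be a proper lsc convex function with conjugate $g^*$, and let $x\in\operatorname{dom}g$. For $\epsilon\ge0$,

$$
\partial_\epsilon g(x)=\{v: g(x)+g^*(v)-\langle v,x\rangle\le\epsilon\}, \tag{1}
$$

and $\partial g=\partial_0g$. For $\epsilon>0$ this set is nonempty, convex and weak\* closed, and its support function is (see [4, Section 2])

$$
\sup_{v\in\partial_\epsilon g(x)}\langle v,y\rangle=\inf_{\alpha>0}\frac{g(x+\alpha y)-g(x)+\epsilon}{\alpha}. \tag{2}
$$

The indicator function of a set $C$ is denoted by $\delta_C$. For $x\in C$ we put
$$N_C^\epsilon(x)=\{v:\langle v,y-x\rangle\le\epsilon\ \text{ for all }y\in C\},$$
so that $N_C^\epsilon(x)=\epsilon N_C^1(x)$ for $\epsilon>0$. Since $\bar f_i$ depends only on $x_i$,

$$
A_\epsilon(x)=N_K^\epsilon(x)+\prod_{i=1}^m\partial_\epsilon f_i(x_i)\qquad(x\in D,\ \epsilon\ge0). \tag{3}
$$

If $K$ is a subspace, then $N_K^\epsilon(x)=K^\perp$. It will be convenient to write $g_0=\delta_K$ and $g_i=\bar f_i$ for $1\le i\le m$. Hilbert spaces are identified with their duals. In these spaces a convex set is weak\* closed exactly when it is norm closed.

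**Definition 2.1.** The *closedness set* and the *tolerance set* of (P) are

$$
\mathcal C=\{(x,\epsilon)\in D\times(0,\infty): A_\epsilon(x)\text{ is weak* closed}\},
$$
$$
\mathcal T=\{\epsilon>0:(x,\epsilon)\in\mathcal C\text{ for all }x\in D\}.
$$

Thus (BQ) says that $\mathcal T=(0,\infty)$.

**Remark 2.1.** If $x$ is $\epsilon$-optimal and $(x,\epsilon)\in\mathcal C$, then $0\in A_\epsilon(x)$ by [4, Corollary 3.2]. The final part of the proof of [4, Theorem 3.6] then bounds the duality gap by $(m+1)\epsilon$. Hence the gap is zero as soon as $\mathcal T$ accumulates at $0$.

We will verify (CE) through the following elementary criterion.

**Lemma 2.1.** *If $\bigcup_{x\in D}A_0(x)=X^*$, then (CE) holds.*

**Proof.** Put $g=\sum_{i=0}^mg_i$. The inclusion $\sum_i\operatorname{epi}g_i^*\subseteq\operatorname{epi}g^*$ always holds. Given $v\in X^*$, choose $x\in D$ and $v_i\in\partial g_i(x)$ with $v=\sum_iv_i$. Then
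$$\sum_ig_i^*(v_i)=\langle v,x\rangle-g(x)\le g^*(v),$$
which gives the opposite inclusion. The set $\operatorname{epi}g^*$ is weak\* closed. $\square$

A subset of a Polish space $P$ is *analytic* if it is the projection of a Borel subset of $P\times P'$ for some Polish space $P'$. It is *coanalytic* if its complement is analytic. Borel sets are both analytic and coanalytic, and $\mathbb R$ contains coanalytic sets that are not Borel. Countable unions and continuous images of analytic sets are analytic. See [9, Section 14] for these facts.

**Lemma 2.2.** *Let $B$ be an analytic subset of a Polish space $P$. There is a closed set $F\subseteq P\times\mathbb R$ such that*
$$B=\{b:(b,w)\in F\text{ for some irrational }w\}.$$
*Consequently, for every nonempty open interval $J$, the set $B$ is the projection of a $G_\delta$ subset of $P\times J$.*

**Proof.** By [9, Section 14.A], $B$ is the projection of a closed subset of $P\times\mathbb N^{\mathbb N}$. Identify $\mathbb N^{\mathbb N}$ with the irrationals by a homeomorphism, and let $F$ be the closure of that subset in $P\times\mathbb R$. For the last assertion, the irrationals are a $G_\delta$ set in $\mathbb R$, and $\mathbb R$ is homeomorphic to $J$. $\square$

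## 3. The closedness set of the GMP problem

### 3.1. Scalar blocks

We begin with a class of problems for which (BQ) depends on the constraints only.

**Theorem 3.1.** *Let every $X_i$ be finite dimensional. Assume that, for each $i$, either $X_i=\mathbb R$, or $f_i$ is the sum of a real-valued convex function and the indicator function of a polyhedron. For $x\in D$ put $N(x)=\prod_iN^0_{\operatorname{dom}f_i}(x_i)$. The following statements are equivalent:*

1. *$A_\epsilon(x)$ is closed for some $\epsilon>0$;*
2. *$A_\epsilon(x)$ is closed for every $\epsilon>0$;*
3. *$N_K^1(x)+N(x)$ is closed.*

*In particular, $\mathcal T$ is either empty or $(0,\infty)$, and (BQ) holds if and only if the third statement holds for all $x\in D$.*

**Proof.** Fix $\epsilon>0$. By (3) and Lemma A.2, there is a nonempty compact convex set $Q$ such that
$$
A_\epsilon(x)=N_K^\epsilon(x)+N(x)+Q=\epsilon\big(N_K^1(x)+N(x)\big)+Q.
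$$
By Lemma A.1, this set is closed if and only if $N_K^1(x)+N(x)$ is closed. $\square$

The equivalent condition just obtained does not follow from (CE).

**Example 3.1.** Let
$$K=\{(t,a,b)\in\mathbb R^3:t\ge0,\ \operatorname{dist}((a,b),[-t,t]\times\{0\})\le t\},$$
and take $f_1=f_3=\delta_{\{1\}}$ and $f_2=\delta_{[-1/2,1/2]}$. The product of the domains is contained in $K$. Hence the set in (CE) equals $\operatorname{epi}(\sum_i\bar f_i)^*$, and (CE) holds.

At $x=(1,0,1)$ we have $N(x)=\mathbb R\times\{0\}\times\mathbb R$ and
$$
N_K^1(x)=\Big\{v: v_1+|v_2|+\sqrt{v_2^2+v_3^2}\le0,\ \ -v_1-v_3\le1\Big\}.
$$
Such a vector with given $v_2$ exists exactly when $|v_2|+\sqrt{v_2^2+v_3^2}-v_3\le1$ for some $v_3$, that is, when $|v_2|<1$. Therefore $N_K^1(x)+N(x)=\mathbb R\times(-1,1)\times\mathbb R$, and $\mathcal T=\emptyset$.

Theorem 3.1 does not extend to arbitrary functions of two variables.

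**Example 3.2.** Let $m=1$ and $K=\mathbb R\times\{0\}\subseteq\mathbb R^2$. Define
$$
f_1(y,s)=\tfrac12\min\{y,0\}^2+\tfrac12\max\{y-\sqrt s,0\}^2\qquad(s\ge0),
$$
with $f_1=+\infty$ for $s<0$. Direct calculation gives $\inf_wf_1^*(v,w)=v^2/2$, and the infimum is attained exactly when $v\le0$. So $A_\epsilon((x,0))=J\times\mathbb R$, where $J$ is the interval with endpoints $x\pm\sqrt{2\epsilon}$ from which the positive endpoints have been removed. This set is closed if and only if $x+\sqrt{2\epsilon}\le0$.

### 3.2. Separable blocks

**Theorem 3.2.** *If all blocks are separable Banach spaces, then $\mathcal C$ is coanalytic in $X\times(0,\infty)$ and $\mathcal T$ is coanalytic in $(0,\infty)$.*

**Proof.** Let $\mathbb B_j$ be the closed ball of radius $j$ in $X^*$ with the weak\* topology. It is compact and metrizable, and the duality product is jointly continuous on $\mathbb B_j\times X$. Put
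$$
\Gamma_j=\{(x,\epsilon,v)\in D\times(0,\infty)\times\mathbb B_j: v\in A_\epsilon(x)\}.
$$
For each $k\in\mathbb N$, the conditions
$$
v=\sum_{i=0}^mv_i,\qquad g_i(x)+g_i^*(v_i)-\langle v_i,x\rangle\le\epsilon\quad(0\le i\le m)
$$
define a closed subset of $X\times(0,\infty)\times\mathbb B_j\times\mathbb B_k^{m+1}$. Its projection along the compact factor $\mathbb B_k^{m+1}$ is closed. By (1), $\Gamma_j$ is the union of these projections, so it is an $F_\sigma$ set.

By the Krein–Šmulian theorem [10, V.5.7], the convex set $A_\epsilon(x)$ is weak\* closed if and only if it meets every $\mathbb B_j$ in a closed set. Hence $(D\times(0,\infty))\setminus\mathcal C$ is the union over $j$ of the projections of the Borel sets
$$
\{(x,\epsilon,(v^l)_{l\in\mathbb N},v):\ (x,\epsilon,v^l)\in\Gamma_j\text{ for all }l,\ \ v^l\to v\text{ in }\mathbb B_j,\ \ (x,\epsilon,v)\notin\Gamma_j\}.
$$
It is therefore analytic, and so is its projection $(0,\infty)\setminus\mathcal T$. Since $D$ is an $F_\sigma$ set, both assertions follow. $\square$

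**Remark 3.1.** If $X$ is finite dimensional and $D$ lies in a line with unit direction $y_0$, then $\mathcal C$ is Borel.

Indeed, by (2), the support function $\sigma$ of $A_\epsilon(x)$ is infinite outside $\mathbb Ry_0$. The closure of $A_\epsilon(x)$ is thus a slab, a half-space or the whole space. So $A_\epsilon(x)$ is closed if and only if it contains $\sigma(y)y+y_0^\perp$ for each $y\in\{y_0,-y_0\}$ with $\sigma(y)<\infty$. By convexity, it suffices to test the points $\sigma(y)y+h$ with $h$ in a fixed countable dense subset of $y_0^\perp$.

The graph of $(x,\epsilon)\mapsto A_\epsilon(x)$ is $\sigma$-compact by the preceding proof. In particular, $\sigma(\pm y_0)$ are Borel functions of $(x,\epsilon)$. Each of these countably many tests is therefore a Borel condition.

### 3.3. Problems with a prescribed closedness set

Let $Y\ne\{0\}$ be a real Hilbert space and let $p\ge1$. We put $V=Y\times\mathbb R^{p+1}$ and write $\hat y=(y,0)\in V$ for $y\in Y$. The *fibre* of a set $S\subseteq V$ over $v\in Y$ is $\{w:(v,w)\in S\}$. We call it *full* if it equals $\mathbb R^{p+1}$. For $Z\subseteq Y\times\mathbb R^p$ we write $Z(z)=\{\omega:(z,\omega)\in Z\}$.

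Given $Z_1,Z_2\subseteq Y\times\mathbb R^p$, let $R(Z_1,Z_2)$ be the set of pairs $(z_1,z_2)\in Y\times Y$ for which some nonzero linear functional on $\mathbb R^p$ is bounded above on both $Z_1(z_1)$ and $Z_2(z_2)$. The next proposition converts this relation into a GMP problem.

**Proposition 3.1.** *Let $Z_1,Z_2\subseteq Y\times\mathbb R^p$ be $F_\sigma$ sets with all sections $Z_i(z)$ nonempty. Assume that $R=R(Z_1,Z_2)$ contains no pair $(z,z)$. Then there are proper lsc convex functions $f_1,f_2$ on $V$ with the following properties, where*
$$S_\epsilon(x)=\partial_\epsilon f_1(\hat x)+\partial_\epsilon f_2(\hat x).$$

*(i) $\operatorname{dom}f_1\cap\operatorname{dom}f_2=Y\times\{0\}$, and $S_0(x)=\{\frac52x\}\times\mathbb R^{p+1}$ for all $x\in Y$.*

*(ii) For $\epsilon>0$, the projection of $S_\epsilon(x)$ onto $Y$ is the closed ball with centre $\frac52x$ and radius $3\sqrt\epsilon$. The fibres over its interior points are full. For a unit vector $u$, the fibre over $\frac52x+3\sqrt\epsilon\,u$ is full if and only if*
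$$(x+2\sqrt\epsilon\,u,\ x+\sqrt\epsilon\,u)\notin R.$$

*(iii) Problem (P) with $X_1=X_2=V$ and $K=\{(\xi,\xi):\xi\in V\}$ satisfies (CE). Its feasible set is $\{(\hat x,\hat x):x\in Y\}$, which we identify with $Y$. Moreover,*
$$
(x,\epsilon)\notin\mathcal C\iff(x+2\sqrt\epsilon\,u,\ x+\sqrt\epsilon\,u)\in R\ \text{ for some unit vector }u. \tag{4}
$$

**Proof.** Let $\lambda_1=\frac12$ and $\lambda_2=2$, and let $h_i$ be the function given by Lemma A.3 for $Z_i$ and $\lambda_i$. Writing the points of $V$ as $(y,s,t)\in Y\times\mathbb R^p\times\mathbb R$, define
$$
f_1(y,s,t)=h_1(y,s,t),\qquad f_2(y,s,t)=h_2(y,s,-t).
$$
Then
$$
f_i(\hat z)=\frac{\lambda_i}2\|z\|^2,\qquad\partial f_i(\hat z)=\{\lambda_iz\}\times W_i(z).
$$
The projection $U_i(z)$ of the convex set $W_i(z)$ onto $\mathbb R^p$ lies between $Z_i(z)$ and its closed convex hull. The set $W_1(z)$ is stable under decreasing the last coordinate, and $W_2(z)$ is stable under increasing it. Consequently,
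$$
W_1(z_1)+W_2(z_2)=\big(U_1(z_1)+U_2(z_2)\big)\times\mathbb R.
$$
A convex subset of $\mathbb R^p$ differs from $\mathbb R^p$ exactly when it lies in a closed half-space. Hence
$$
W_1(z_1)+W_2(z_2)=\mathbb R^{p+1}\iff(z_1,z_2)\notin R. \tag{5}
$$

To prove (i), take $z_1=z_2=x$ in (5). This gives the formula for $S_0(x)$. For $r\in\mathbb R^{p+1}$, the subgradient inequality then yields
$$(f_1+f_2)(x,r)\ge(f_1+f_2)(\hat x)+\langle w,r\rangle\qquad\text{for all }w\in\mathbb R^{p+1}.$$
So $(f_1+f_2)(x,r)=+\infty$ unless $r=0$.

To prove (ii), apply the Fenchel–Young inequality at $\hat z$. It gives $f_i^*(\lambda_iz,w)\ge\frac{\lambda_i}2\|z\|^2$, with equality exactly when $w\in W_i(z)$. Therefore
$$
f_i(\hat x)+f_i^*(\lambda_iz,w)-\lambda_i\langle z,x\rangle\ \ge\ \frac{\lambda_i}2\|z-x\|^2,
$$
with the same equality case. Since every $W_i(z)$ is nonempty, (1) shows that $\partial_\epsilon f_i(\hat x)$ projects onto the closed ball with centre $\lambda_ix$ and radius $\sqrt{2\lambda_i\epsilon}$. Its fibre over the boundary point $\lambda_ix+\sqrt{2\lambda_i\epsilon}\,u$ is exactly
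$$W_i\big(x+\sqrt{2\epsilon/\lambda_i}\,u\big).$$
The two radii are $\sqrt\epsilon$ and $2\sqrt\epsilon$, which gives the stated projection of $S_\epsilon(x)$.

The fibre of $S_\epsilon(x)$ over the centre is full, because $S_0(x)\subseteq S_\epsilon(x)$. Each interior point of the ball is a convex combination of the centre, with positive weight, and another point of the ball. By convexity of $S_\epsilon(x)$, its fibre is also full.

A boundary point $\frac52x+3\sqrt\epsilon\,u$ is a sum of points of the two smaller balls in only one way, by strict convexity of the norm. Its fibre is thus
$$
W_1(x+2\sqrt\epsilon\,u)+W_2(x+\sqrt\epsilon\,u),
$$
and (5) completes the proof of (ii).

To prove (iii), let $\Sigma(v_1,v_2)=v_1+v_2$. This map has kernel $K^\perp$ and a continuous linear right inverse. By (3),
$$A_\epsilon(x)=\Sigma^{-1}(S_\epsilon(x))\qquad(\epsilon\ge0).$$
By (i), the sets $A_0(x)$ cover $V\times V$, so (CE) follows from Lemma 2.1. For $\epsilon>0$, the set $A_\epsilon(x)$ is closed if and only if $S_\epsilon(x)$ is closed. By (ii), the closure of $S_\epsilon(x)$ is the product of the ball and $\mathbb R^{p+1}$. So $S_\epsilon(x)$ is closed if and only if all its boundary fibres are full, which is (4). $\square$

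We can now prove the converse of Theorem 3.2. By Remark 3.1, the restriction $n\ge2$ cannot be dropped.

**Theorem 3.3.** *Let $n\ge2$ and let $E\subseteq\mathbb R^n\times(0,\infty)$ be coanalytic. There is a problem (P) with $m=2$, $X_1=X_2=\mathbb R^{2n+3}$ and $K$ a subspace such that:*

*(i) the feasible set is an $n$-dimensional subspace, identified with $\mathbb R^n$;*

*(ii) (CE) holds;*

*(iii) $\mathcal C=E$.*

**Proof.** We apply Proposition 3.1 with $Y=\mathbb R^n$ and $p=n+2$. Let $\pi(z)$ denote the first coordinate of $z\in Y$. We first define a relation that encodes $E$, and then represent it as $R(Z_1,Z_2)$.

Let $B=(\mathbb R^n\times(0,\infty))\setminus E$, and choose $F$ for $B$ as in Lemma 2.2. For $z_1\ne z_2$ put
$$
b(z_1,z_2)=\big(2z_2-z_1,\ \|z_1-z_2\|^2\big).
$$
For every unit vector $u$ we have
$$
b(x+2\sqrt\epsilon\,u,\ x+\sqrt\epsilon\,u)=(x,\epsilon). \tag{6}
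$$
Define
$$
H=\{(z_1,z_2):z_1\ne z_2\text{ and }(b(z_1,z_2),\,\pi(z_1)+q)\in F\text{ for some }q\in\mathbb Q\}.
$$
This is a countable union of relatively closed subsets of an open set. We can therefore write $H=\bigcup_{k\ge1}H_k$, where the sets $H_k$ are closed in $Y\times Y$ and increase with $k$. We claim that there are $F_\sigma$ sets $Z_1,Z_2$ with nonempty sections such that
$$
R(Z_1,Z_2)=\{(z_1,z_2)\in H:\pi(z_1)\notin\mathbb Q\}. \tag{7}
$$

We use the standard lifting to a paraboloid, $\theta(z)=(1,z,\|z\|^2)\in\mathbb R^p$. Set
$$
Z_2=\{(z,\omega):\langle\omega,\theta(z)\rangle\le0\}.
$$
This set is closed. The nonzero functionals bounded above on the half-space $Z_2(z)$ are the positive multiples of $\theta(z)$. Thus, for any $Z_1$,
$$
(z_1,z_2)\in R(Z_1,Z_2)\iff\sup_{\omega\in Z_1(z_1)}\langle\omega,\theta(z_2)\rangle<\infty. \tag{8}
$$

For integers $k,j\ge1$ and $c\in\mathbb Q^n$, let $\omega_{kjc}\in\mathbb R^p$ be determined by
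$$
\langle\omega_{kjc},\theta(z)\rangle=k\big(1-j^2\|z-c\|^2\big)\qquad(z\in Y).
$$
Let $Z_1$ be the union of $Y\times\{0\}$, of $\pi^{-1}(\mathbb Q)\times\mathbb R^p$, and of all the sets
$$
\{z:\operatorname{dist}((z,c),H_k)\ge1/j\}\times\{\omega_{kjc}\}. \tag{9}
$$
The distance is Euclidean, and the distance to the empty set is $+\infty$. Clearly $Z_1$ is an $F_\sigma$ set with nonempty sections.

If $\pi(z_1)$ is rational, the supremum in (8) is infinite. Assume now that $\pi(z_1)$ is irrational.

Suppose first that $(z_1,z_2)\in H_{k_0}$. The sets (9) with $k<k_0$ contribute at most $k_0$ to the supremum. If $k\ge k_0$ and $(z_1,\omega_{kjc})$ belongs to the set (9), then $(z_1,z_2)\in H_k$ forces $\|z_2-c\|\ge1/j$. That contribution is at most $0$. Hence the supremum is finite.

Suppose next that $(z_1,z_2)\notin H$. Given $k$, choose $j$ with $\operatorname{dist}((z_1,z_2),H_k)\ge2/j$, and then $c\in\mathbb Q^n$ with $\|z_2-c\|\le1/(2j)$. Then $\omega_{kjc}\in Z_1(z_1)$ and $\langle\omega_{kjc},\theta(z_2)\rangle\ge3k/4$. Hence the supremum is infinite. This proves (7).

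Since $H$ contains no pair $(z,z)$, Proposition 3.1 applies and gives (i) and (ii). By (4), (6) and (7), we have $(x,\epsilon)\notin\mathcal C$ if and only if there are a unit vector $u$ and $q\in\mathbb Q$ such that
$$
w=\pi(x)+2\sqrt\epsilon\,\pi(u)+q\quad\text{is irrational and}\quad((x,\epsilon),w)\in F.
$$
As $n\ge2$, the number $\pi(u)$ takes every value in $[-1,1]$. Every real number $w$ therefore has the displayed form for suitable $u$ and $q$. By the choice of $F$, the condition is equivalent to $(x,\epsilon)\in B$. $\square$

Taking $E$ empty, or equal to the complement of a point, gives the following consequence.

**Corollary 3.1.** *There is a finite dimensional GMP problem satisfying (CE) for which $A_\epsilon(x)$ is closed for no feasible $x$ and no $\epsilon>0$. For each $n\ge2$ and each $(x_0,\epsilon_0)\in\mathbb R^n\times(0,\infty)$, there is also one satisfying (CE), with feasible set identified with $\mathbb R^n$, for which closedness fails at $(x_0,\epsilon_0)$ and nowhere else.*

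### 3.4. Tolerances and right-hand sides

The remaining results need only the case $p=1$ of Proposition 3.1. Let $G_1,G_2$ be disjoint $G_\delta$ subsets of $Y$, and put
$$
Z_i=\big(Y\times(-\infty,0]\big)\cup\big((Y\setminus G_i)\times\mathbb R\big)\qquad(i=1,2). \tag{10}
$$
These are $F_\sigma$ sets with nonempty sections, and $R(Z_1,Z_2)=G_1\times G_2$. This relation contains no pair $(z,z)$.

**Theorem 3.4.** *Let $E\subseteq(0,\infty)$.*

*(i) $E$ is the tolerance set of a problem (P) with separable Banach blocks if and only if $E$ is coanalytic. In that case the problem can be chosen with two blocks of dimension four, with $K$ a subspace, and with (CE) satisfied.*

*(ii) Without any assumption on $E$, it is the tolerance set of a problem with two nonseparable Hilbert blocks in which $K$ is a subspace and (CE) holds.*

**Proof.** Necessity in (i) is Theorem 3.2. For the constructions, use (10) with $G_2=\{0\}$ and $0\notin G_1$. By (4), closedness fails exactly at the pairs $(-z,\|z\|^2)$ with $z\in G_1$. Hence
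$$
(0,\infty)\setminus\mathcal T=\{\|z\|^2:z\in G_1\}.
$$

For (i), Lemma 2.2 gives a $G_\delta$ set $G\subseteq(0,\infty)\times(0,1)$ that projects onto $(0,\infty)\setminus E$. Take $Y=\mathbb R^2$ and
$$
G_1=\{\sqrt\epsilon\,(\cos\vartheta,\sin\vartheta):(\epsilon,\vartheta)\in G\}.
$$
This is a $G_\delta$ subset of an open sector, and hence of the plane.

For (ii), let $Y$ have an orthonormal basis $(e_\epsilon)_{\epsilon>0}$, and take
$$G_1=\{\sqrt\epsilon\,e_\epsilon:\epsilon\in(0,\infty)\setminus E\}.$$
Two distinct points of $G_1$ are at distance $\sqrt{\epsilon+\epsilon'}$. So $G_1\cup\{0\}$ is closed and $G_1$ is a $G_\delta$ set. $\square$

**Remark 3.2.** All the problems constructed in Theorem 3.4(i) have the same constraint subspace, the same objective $\frac54\|x\|^2$ on the feasible set, and the same domains. Indeed, (10) and formula (A.1) below give
$$\operatorname{dom}f_1=\{t>0\}\cup\{s=t=0\},\qquad\operatorname{dom}f_2=\{t<0\}\cup\{s=t=0\}.$$
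In contrast with Theorem 3.1, the tolerance set is here decided entirely by values of the functions at infeasible points.

Moreover, by Proposition 3.1(ii), the closure of $A_\epsilon(x)$ lies in $A_{\epsilon'}(x)$ whenever $\epsilon'>\epsilon$. These problems thus satisfy the condition of [7] with every constant $M>1$.

Finally, we consider how (BQ) depends on the data of the problem.

**Theorem 3.5.** *Let $E\subseteq\mathbb R$ be coanalytic. There are a subspace $K\subseteq\mathbb R^4\times\mathbb R^4\times\mathbb R$ and proper lsc convex functions $f_1,f_2$ on $\mathbb R^4$ with the following property. For every $c\in\mathbb R$, problem (P) with third function $f_3=\delta_{\{c\}}$ is feasible and satisfies (CE), and it satisfies (BQ) if and only if $c\in E$.*

**Proof.** Let $Y=\mathbb R^2$ and $G_2=\{0\}\times\mathbb R$. By Lemma 2.2, choose a $G_\delta$ set $G_1\subseteq(0,\infty)\times\mathbb R$ whose projection onto the second axis is $\mathbb R\setminus E$. Obtain $f_1,f_2$ from (10) and Proposition 3.1.

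Let $e=\hat y\in V$ for $y=(0,1)$, and define
$$
K=\{(\xi,\xi,\langle e,\xi\rangle):\xi\in V\}.
$$
The feasible points correspond to the vectors $x=(x',c)\in Y$. The map $\Sigma'(v_1,v_2,v_3)=v_1+v_2+v_3e$ has kernel $K^\perp$, and $\partial_\epsilon f_3(c)=\mathbb R$. By (3),
$$
A_\epsilon(x)=(\Sigma')^{-1}\big(S_\epsilon(x)+\mathbb Re\big)\qquad(\epsilon\ge0).
$$
As $x'$ varies, the sets $S_0(x)+\mathbb Re$ cover $V$. So (CE) holds by Lemma 2.1.

For $\epsilon>0$, the set $S_\epsilon(x)+\mathbb Re$ projects onto a closed strip in $Y$ and has full fibres over its interior. Over the two boundary lines, its fibres are those of $S_\epsilon(x)$ over $\frac52x+3\sqrt\epsilon\,u$ with $u=\pm(1,0)$. Therefore $A_\epsilon(x)$ fails to be closed if and only if
$$
x+2\sqrt\epsilon\,u\in G_1\quad\text{and}\quad x+\sqrt\epsilon\,u\in G_2
$$
for one of these two vectors $u$.

If this happens, then $G_1$ contains a point with second coordinate $c$, so $c\notin E$. Conversely, if $c\notin E$, choose $(a,c)\in G_1$. The two inclusions then hold for $x=(-a,c)$, $\epsilon=a^2$ and $u=(1,0)$. $\square$

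Choosing $E$ non-Borel shows that no condition depending in a Borel way on the right-hand side $c$ can be equivalent to (BQ). This remains true among finite dimensional problems that satisfy (CE).

## 4. Conclusion

For GMP problems with finitely many blocks, the behaviour of Bertsekas' constraint qualification depends on the class of blocks. With scalar blocks, one value of $\epsilon$ decides it, and it is a condition on the cone and the domains. With separable Banach blocks, the tolerance sets are exactly the coanalytic subsets of $(0,\infty)$. With nonseparable Hilbert blocks, they are arbitrary. The closed epigraph condition excludes none of these possibilities.

This answers negatively the question of [4] whether (CE) implies (BQ). Regarding conditions equivalent to (BQ), Theorem 3.1 provides one that covers all problems with scalar blocks, while Theorem 3.5 rules out a Borel one in general. We have not determined the smallest block dimension for which Theorem 3.4(i) holds. It lies between two and four.

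## Appendix

The first lemma is a finite dimensional form of Rådström's cancellation law [11], in which the set $C$ is not assumed closed. We include a proof for completeness.

**Lemma A.1.** *Let $C\subseteq\mathbb R^d$ be nonempty and convex, and let $Q\subseteq\mathbb R^d$ be nonempty, compact and convex. Then $C+Q$ is closed if and only if $C$ is closed.*

**Proof.** Sufficiency is clear. If $C+Q$ is closed and $a\in\overline C$, then $a+Q\subseteq C+Q$. We show that this inclusion implies $a\in C$, by induction on the affine dimension of $C\cup\{a\}$. Dimension zero is trivial.

If $a\notin C$, proper separation [12, Theorem 11.3] gives a linear functional $\ell$ with $\ell\le\ell(a)$ on $C$ and $\ell<\ell(a)$ somewhere on $C$. Let $Q'$ be the set of maximizers of $\ell$ on $Q$, and put $C'=\{c\in C:\ell(c)=\ell(a)\}$. Comparing values of $\ell$ shows that $a+Q'\subseteq C'+Q'$. In particular, $C'$ is nonempty. The dimension has decreased, so $a\in C'$, a contradiction. $\square$

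**Lemma A.2.** *Let $g$ be a proper lsc convex function on $\mathbb R^d$, let $x\in\operatorname{dom}g$, and let $\epsilon>0$. Assume that $d=1$, or that $g=h+\delta_P$ with $h$ real-valued and convex and $P$ a polyhedron. Then*
$$\partial_\epsilon g(x)=Q+N^0_{\operatorname{dom}g}(x)$$
*for some nonempty compact convex set $Q$.*

**Proof.** Put $S=\partial_\epsilon g(x)$ and $N=N^0_{\operatorname{dom}g}(x)$. Clearly $S+N=S$. If $d=1$, then $S$ is a nonempty closed interval. By (2), it is unbounded above exactly when $1\in N$, and unbounded below exactly when $-1\in N$. This proves the first case.

In the second case, write $P=\{y:\langle a_j,y\rangle\le b_j,\ j=1,\dots,l\}$ and put $s_j=b_j-\langle a_j,x\rangle\ge0$. Let $v\in S$. The multiplier theorem for affine constraints [12, Theorem 28.2] gives $\mu_j\ge0$ such that
$$
h(y)-h(x)-\langle v,y-x\rangle+\epsilon+\sum_j\mu_j(\langle a_j,y\rangle-b_j)\ge0\qquad\text{for all }y\in\mathbb R^d.
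$$
Taking $y=x$ gives $\sum_j\mu_js_j\le\epsilon$. The same inequality shows that $v-\sum_j\mu_ja_j\in\partial_\epsilon h(x)$ and that
$$v':=v-\sum_{s_j=0}\mu_ja_j\in S.$$
The set $\partial_\epsilon h(x)$ is bounded, and $\mu_j\le\epsilon/s_j$ whenever $s_j>0$. Hence $v'$ lies in a closed ball independent of $v$. Since $v-v'\in N$, we may take $Q$ to be the intersection of $S$ with that ball. $\square$

The last lemma is a parametric relative of the known fact that convex $F_\sigma$ sets in Euclidean space are linear images of closed convex sets [13]. The quadratic term allows the subdifferentials at different points to be prescribed separately.

**Lemma A.3.** *Let $Y$ be a real Hilbert space and let $\lambda>0$. Let $Z\subseteq Y\times\mathbb R^p$ be an $F_\sigma$ set with all sections nonempty. There is a proper lsc convex function $h$ on $Y\times\mathbb R^p\times\mathbb R$ such that, for every $z\in Y$:*

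*(i) $h(z,0,0)=\frac\lambda2\|z\|^2$ and $\partial h(z,0,0)=\{\lambda z\}\times W(z)$, where $W(z)\subseteq\mathbb R^p\times\mathbb R$ is convex and stable under decreasing the last coordinate;*

*(ii) the projection $U(z)$ of $W(z)$ onto $\mathbb R^p$ satisfies $Z(z)\subseteq U(z)\subseteq\overline{\operatorname{conv}}\,Z(z)$.*

**Proof.** Write $Z=\bigcup_{k\ge1}Z^k$, where the sets $Z^k$ are closed and increasing, and $\|\omega\|\le k$ for $(z,\omega)\in Z^k$. Let $h$ be the supremum of the continuous affine functions
$$
(y,s,t)\mapsto\lambda\langle z,y\rangle-\frac\lambda2\|z\|^2+\langle\omega,s\rangle-\tau t,\qquad k\ge1,\ \ (z,\omega)\in Z^k,\ \ \tau\ge k^2.
$$
Then $h$ is lsc and convex, and $h=+\infty$ for $t<0$. For $t\ge0$,
$$
h(y,s,t)=\frac\lambda2\|y\|^2+\sup_{k\ge1,\ (z',\omega)\in Z^k}\Big\{\langle\omega,s\rangle-k^2t-\frac\lambda2\|z'-y\|^2\Big\}. \tag{A.1}
$$
All sections of $Z$ are nonempty, so $h(y,0,0)=\frac\lambda2\|y\|^2$. This function of $y$ is differentiable. Hence every subgradient of $h$ at $(z,0,0)$ has first component $\lambda z$. Since $t\ge0$ on $\operatorname{dom}h$, decreasing the last coordinate of such a subgradient gives another one. This proves (i).

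If $(z,\omega)\in Z^k$, the corresponding affine function with $\tau=k^2$ agrees with $h$ at $(z,0,0)$. Thus $(\omega,-k^2)\in W(z)$, and $Z(z)\subseteq U(z)$.

For the other inclusion, let $(\omega^*,\beta)\in W(z)$. Let $s$ be a unit vector and $M$ a real number such that $\langle\omega,s\rangle\le M$ on $Z(z)$. By separation, it suffices to show that $\langle\omega^*,s\rangle\le M$.

Fix $\eta>0$. For $\rho>0$, the subgradient inequality at the point $(z,\rho s,\rho\eta)$, together with (A.1), gives
$$
\langle\omega^*,s\rangle+\beta\eta\le\sup_{k\ge1,\ (z',\omega)\in Z^k}\Big\{\langle\omega,s\rangle-k^2\eta-\frac\lambda{2\rho}\|z'-z\|^2\Big\}. \tag{A.2}
$$
Choose $k_0$ such that $k-k^2\eta\le M$ for all $k>k_0$. The terms of (A.2) with $k>k_0$ are then at most $M$.

The set $Z^{k_0}$ is closed, and its second components lie in a compact subset of $\mathbb R^p$. So there is $\delta>0$ such that
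$$(z',\omega)\in Z^{k_0}\ \text{ and }\ \|z'-z\|<\delta\quad\Longrightarrow\quad\langle\omega,s\rangle\le M+\eta.$$
Otherwise a convergent subsequence would produce $\omega\in Z(z)$ with $\langle\omega,s\rangle\ge M+\eta$.

The remaining terms have $k\le k_0$ and $\|z'-z\|\ge\delta$. They are at most $k_0-\lambda\delta^2/(2\rho)$, which is at most $M$ for small $\rho$. Hence (A.2) gives $\langle\omega^*,s\rangle+\beta\eta\le M+\eta$. Letting $\eta\downarrow0$ completes the proof. $\square$
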